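\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathit{PP}}
\newcommand{\TP}{\mathit{TP}}
\newcommand{\MP}{\mathit{MP}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{A Short Proof of the Strategy Complexity of Liminf\\
Point, Total and Mean Payoff in Countable MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

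\begin{abstract}
Mayr and Munday determined the memory needed in countable Markov decision
processes to maximize the probability that the $\liminf$ of the point, total
or mean payoff is non-negative. We give a short, self-contained proof of their
classification, for $\eps$-optimal strategies and for optimal strategies where
they exist. All upper bounds come from playing greedily with respect to a
potential, namely the least expected value of a loss function on runs. The
finitely branching lower bounds come from one guessing game with geometric
probabilities, and they hold directly for binary branching, rational
probabilities and rewards in $\{-1,0,1\}$. The only outside tools are the
Borel--Cantelli lemma and the supermartingale convergence theorem.
\end{abstract}

\section{Introduction}

\head{Background.}
In a Markov decision process (MDP), a controller and chance take turns moving
along the edges of a graph, and the controller tries to make some property of
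the resulting run likely \cite{Puterman}. If the graph is countably infinite,
then optimal strategies may fail to exist, and even nearly optimal ones may
need unbounded memory. The \emph{strategy complexity} of an objective says
which kind of memory is enough.

\head{Rewards and liminf objectives.}
Suppose that a run sees the real rewards $r_0,r_1,\dots$ on its transitions.
The point, total and mean payoff objectives are
\[
\PP:\ \liminf_{n} r_n\ge 0,\qquad
\TP:\ \liminf_{n}\sum_{i<n} r_i\ge 0,\qquad
\MP:\ \liminf_{n}\frac1n\sum_{i<n} r_i\ge 0 .
\]
Two kinds of unbounded memory are natural here. A \emph{step counter} (SC)
holds the number of steps taken, and a \emph{reward counter} (RC) holds the sum
of the rewards seen. Mayr and Munday \cite{MM21,MM23} found out which of them
each objective needs.

\begin{theorem}[Mayr and Munday]\label{thm:main}
For each entry of Table~\ref{tab:main} the following holds.
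\begin{enumerate}
\item In every countable MDP of the given kind, from every initial state and
for every $\eps>0$, there is an $\eps$-optimal deterministic strategy that uses
only the listed counters. If an optimal strategy exists, then there is also an
optimal one of this form.
\item No listed counter can be dropped. For each of them there is an MDP of the
given kind in which some strategy wins almost surely, but every randomized
strategy that uses only the other counter and finite memory wins with
probability~$0$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|}\hline
 & Point payoff & Total payoff & Mean payoff\\ \hline
finite branching
 & MD \ \ref{thm:upper}
 & RC \ \ref{thm:step}, \ref{cor:upper}
 & SC+RC \ \ref{thm:step}, \ref{thm:reward}, \ref{cor:upper}\\ \hline
arbitrary branching
 & SC \ \ref{thm:inf}, \ref{thm:upper}
 & SC+RC \ \ref{thm:step}, \ref{thm:inf}, \ref{cor:upper}
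 & SC+RC \ \ref{thm:step}, \ref{thm:reward}, \ref{cor:upper}\\ \hline
\end{tabular}
\caption{The classification, with the numbers of the results below that prove
each entry. MD (memoryless deterministic) means that no counter is used.}
\label{tab:main}
\end{table}

\head{Our contribution.}
We prove all of Theorem~\ref{thm:main} by a shorter route.

The upper bounds of \cite{MM21,MM23} rest on three substantial earlier results:
MD strategies for transience \cite{KMST21}, MD strategies for safety in acyclic
MDPs \cite{KMST20}, and a theorem that lifts $\eps$-optimal MD strategies to
optimal ones \cite{KMST21} by extending Ornstein's plastering construction
\cite{Ornstein}. We use none of them. We charge a winning run the loss
$\sum_i(1-q_i^{N_i})$, where $N_i$ counts its rewards below $-1/i$ and $q_i$ is
close to~$1$, and we move greedily with respect to the least expected loss.
One supermartingale then handles $\eps$-optimal and optimal strategies, under
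both finite and infinite branching.

The finitely branching lower bounds of \cite{MM21} balance series of iterated
logarithms. A restart construction is then added to treat optimal strategies,
and a further transformation to reduce the rewards and the branching. We use
geometric probabilities and repeat each round a suitable number of times. No
mistake is fatal, so restarts are unnecessary, and a one-line count deals with
randomized memory updates. The examples have binary branching and rewards in
$\{-1,0,1\}$ from the start.

\head{Related work.}
The point payoff bounds also appear in \cite{MM22}, alongside those for
$\limsup$. From \cite{MM21} we keep the encoding of counters into states, the
use of trees and unit-reward paths, and the central idea of the lower bounds:
the controller must copy a random choice, because erring in one direction loses
payoff and erring in the other is too risky. The infinitely branching example
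is that of Kiefer, Mayr, Shirmohammadi and Wojtczak \cite[Theorem~4]{KMSW17},
with the rewards of \cite{MM21}. Bose et al.\ \cite{BIPTV} prove related lower
bounds for deterministic two-player games, where an adversary makes the choices
to be copied.

The closest precursor of our upper bound is \cite[Lemma~6]{KMST21}, which
tailors costs to a good strategy for transience and then minimizes the expected
cost. That proof first constructs a 1-bit strategy, in order to make expected
numbers of visits finite. Our loss has bounded summands and can therefore be
tailored to an arbitrary strategy. Greedy cost minimization goes back to
Strauch \cite{Strauch}, and value-preserving moves to Dubins and Savage
\cite{DS}. Discounting only on marked transitions is used for B\"uchi
objectives in finite MDPs by Hahn et al.\ \cite{Hahn}. Supermartingales whose
drift is bounded away from zero on sublevel sets are familiar as certificates
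of termination \cite{MMKK}; see \cite{AGR,AGIR} for supermartingale
certificates of $\omega$-regular properties.

\section{Preliminaries}

\head{MDPs and strategies.}
An MDP $\M$ has a countable set of states, each either \emph{controlled} or
\emph{random}, and a set of transitions $s\to t$ with rewards
$r(s,t)\in\mathbb{R}$. Every state has a successor, and each random state $s$
carries a distribution $P(s)$ on its successors. The MDP is \emph{finitely}
(resp.\ \emph{binary}) \emph{branching} if each state has finitely many (resp.\
at most two) successors. A \emph{run} is an infinite path. A \emph{strategy}
$\sigma$ maps each finite path that ends in a controlled state to a
distribution on the successors of that state. It induces a probability measure
$\Prob_{s,\sigma}$ on the runs from $s$, with expectation $\E_{s,\sigma}$.

The \emph{value} of $s$ for an objective $W$ is
$\sup_\sigma\Prob_{s,\sigma}(W)$. A strategy is \emph{optimal} from $s$ if it
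attains the value, and \emph{$\eps$-optimal} if it falls short by at most
$\eps$.

\head{Strategy classes.}
A deterministic strategy is \emph{MD} if its move depends only on the current
state. It \emph{uses} one or both counters if the move may also depend on their
current values. Strategies that use only the step counter are called
\emph{Markov}.

A \emph{finite-memory randomized} (FR) strategy has a finite set of modes, one
of which is initial. Given the current mode and state $s$, it draws the next
mode and the next state from a joint distribution. If $s$ is random, then the
marginal on the next state must be $P(s)$. Thus the pairs of mode and state
form a Markov chain. If the strategy also uses a counter, then the joint
distribution may depend on the counter value.

A counter is \emph{implicit in the state} if all paths from the initial state
to a given state give it the same value. In that case, a strategy with this
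counter and finite memory behaves like an FR strategy.

\head{Tools.}
We use three textbook facts \cite{Williams}.
\begin{enumerate}
\item[(F1)] If $\sum_n\Prob(A_n)<\infty$, then almost surely only finitely many
$A_n$ occur.
\item[(F2)] Suppose that, given any outcome of $A_1,\dots,A_{n-1}$, the event
$A_n$ has probability at least $p_n$, where $\sum_n p_n=\infty$. Then almost
surely infinitely many $A_n$ occur. (Indeed, $\prod_{n\ge N}(1-p_n)=0$ for
all~$N$.)
\item[(F3)] A non-negative supermartingale $(Y_n)$ converges almost surely to a
finite limit, and $\E(\lim Y_n)\le\E(Y_0)$. Equality holds for bounded
martingales.
\end{enumerate}

\section{Why is a step counter not enough?}\label{sec:step}

We first analyze a guessing game that does not depend on the rewards. We then
choose the rewards, in one way here and in another way in
Section~\ref{sec:reward}.

\subsection{A guessing game}

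\begin{definition}\label{def:round}
Let $k\ge1$ and $x\ge2$ be integers and let $Z=x+x^2+\dots+x^k$. Let
$U_1,\dots,U_k$ and $D_1,\dots,D_{k+1}$ be non-empty words over $\{-1,0,1\}$.
A \emph{round} with these parameters has three stages
(Figure~\ref{fig:round}).
\begin{enumerate}
\item At the entry state, chance picks $i\in\{1,\dots,k\}$ with probability
$x^i/Z$. The run follows a path with reward sequence $U_i$ to a controlled
state $c$, which is the same for all~$i$.
\item At $c$, the controller picks $j\in\{1,\dots,k\}$.
\item Chance sets $h=k+1$ with probability $x^{-j}$, and $h=j$ otherwise. The
run follows a path with reward sequence $D_h$ to the entry state of the next
round.
\end{enumerate}
The round \emph{fails} if $h>i$.

The choices of $i$ and of $j$ are each made along a tree of out-degree at most
two whose $k$ leaves all have depth $k$. The first tree is random, with the
appropriate conditional probabilities, and the second is controlled. The choice
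of $h$ takes one step. These $2k+1$ steps have reward~$0$. The paths for the
words are disjoint except at their common end points.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,thick,
  rnd/.style={draw,circle,minimum size=4mm,inner sep=0pt},
  ctl/.style={draw,rectangle,minimum size=5mm}]
\node[rnd,label=left:{\small entry}] (a) at (0,0) {};
\node[rnd] (u) at (2,0) {};
\node[ctl] (c) at (4,0) {$c$};
\node[rnd] (g) at (5.8,0) {};
\node[rnd] (b1) at (8,0.8) {};
\node[rnd] (b2) at (8,-0.8) {};
\node[rnd,label=right:{\small next entry}] (z) at (10.2,0) {};
\draw[->] (a) -- node[above]{$x^i/Z$} (u);
\draw[->,dashed] (u) -- node[above]{$U_i$} (c);
\draw[->] (c) -- node[above]{$j$} (g);
\draw[->] (g) -- node[above,sloped]{$x^{-j}$} (b1);
\draw[->] (g) -- node[below,sloped]{$1-x^{-j}$} (b2);
\draw[->,dashed] (b1) -- node[above,sloped]{$D_{k+1}$} (z);
\draw[->,dashed] (b2) -- node[below,sloped]{$D_j$} (z);
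\end{tikzpicture}
\caption{A round, shown for one choice of $i$ and $j$. A guess $j>i$ always
fails. A guess $j\le i$ fails with probability $x^{-j}$.}
\label{fig:round}
\end{figure}

A \emph{guessing MDP} is a sequence of rounds, grouped into blocks. For
$\ell=1,2,\dots$, and for $k=1,\dots,\ell$ in turn, block $(\ell,k)$ consists
of $Z/x$ rounds with parameters $k$ and $x=2^\ell$. The words may vary from
round to round. The initial state $s_0$ is the first entry state. Every
guessing MDP is acyclic and binary branching, with rational probabilities and
rewards in $\{-1,0,1\}$.

\begin{lemma}\label{lem:guess}
In every guessing MDP the following holds.
\begin{enumerate}
\item Under the strategy that always picks $j=i$, almost surely only finitely
many rounds fail.
\item Under any FR strategy with $m$ modes, almost surely infinitely many
rounds with $k=m+1$ fail.
\end{enumerate}
\end{lemma}

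\begin{proof}
(1) A round fails with probability $\sum_i (x^i/Z)\,x^{-i}=k/Z$. Over block
$(\ell,k)$ these probabilities add up to $k/x=k2^{-\ell}$. Since
$\sum_\ell\sum_{k\le\ell}k2^{-\ell}<\infty$, (F1) applies.

(2) Consider a round with $k=m+1$, and condition on all modes and states up to
its entry. Let $\alpha(\mu\mid i)$ be the probability of reaching $c$ in mode
$\mu$, given $i$. Let $\beta(j\mid\mu)$ be the probability of picking $j$ when
starting from $c$ in mode $\mu$. By the Markov property, the probability of a
correct guess given $i$ is $g_i=\sum_\mu\alpha(\mu\mid i)\,\beta(i\mid\mu)$.
Hence
\[
\sum_i g_i\ \le\ \sum_\mu\sum_i\beta(i\mid\mu)\ =\ m .
\]
A wrong guess fails with probability $1$ if $j>i$, and with probability
$x^{-j}$ if $j<i$. Both numbers are at least $x^{1-i}$. So the round fails with
probability at least
\[
\sum_i \frac{x^i}{Z}\,(1-g_i)\,x^{1-i}\ \ge\ \frac{x}{Z}\,(k-m)\ =\ \frac{x}{Z}.
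\]
These lower bounds add up to $1$ over each of the infinitely many blocks
$(\ell,m+1)$, so (F2) applies.
\end{proof}

We will choose the words one round at a time. For the current round, let $T$ be
$2k+1$ plus the greatest length of a path from $s_0$ to its entry state. We
write $[a]^n$ for the word consisting of $n$ copies of $a$.

\subsection{Hiding the choice in the total reward}

\begin{theorem}\label{thm:step}
There is a guessing MDP, with the step counter implicit in the state, in which
some deterministic strategy satisfies both $\TP$ and $\MP$ almost surely, while
every FR strategy satisfies each of them with probability~$0$.
\end{theorem}

\begin{proof}
Take
\[
U_i=[1]^{2iT}\,[0]^{2(k-i)T},\qquad
D_h=[-1]^{2hT}\,[1]^{2hT}\,[0]^{4(k+1-h)T}.
\]
The lengths of these words do not depend on $i$ or $h$, so the step counter is
implicit. Each complete round increases the total reward, which therefore lies
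in $[0,T]$ at the entry of the current round.

If $h\le i$, then the total reward is non-negative throughout the round. By
Lemma~\ref{lem:guess}(1), picking $j=i$ thus satisfies $\TP$ and $\MP$ almost
surely.

If $h>i$, then after the negative part of $D_h$ the total reward is at most
$T+2iT-2hT\le-T$. At that point the run has taken at most
$T+2kT+2(k+1)T=(4k+3)T$ steps. So the total payoff is at most $-1$ and the mean
payoff is at most $-1/(4k+3)$. By Lemma~\ref{lem:guess}(2), under an FR
strategy this almost surely happens infinitely often with one fixed $k$, which
violates both objectives.
\end{proof}

The last step is the reason why every $k$ recurs infinitely often among the
blocks. Dips to $-1/(4k+3)$ with $k\to\infty$ would not violate $\MP$.

\section{Why is a reward counter not enough?}\label{sec:reward}

For mean payoff, the choice $i$ can be hidden in the elapsed time instead.

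\begin{theorem}\label{thm:reward}
There is a guessing MDP, with the reward counter implicit in the state, in
which some deterministic strategy satisfies $\MP$ almost surely, while every FR
strategy satisfies it with probability~$0$.
\end{theorem}

\begin{proof}
Take
\[
U_i=[0]^{x^{i+1}T},\qquad D_h=[-1]^{x^hT}\,[1]^{x^hT}.
\]
The total reward is $0$ outside the paths $D_h$, and on them it is determined
by the position. So the reward counter is implicit.

If $h\le i$, then on $D_h$ the total reward is at least $-x^iT$ and at least
$x^{i+1}T$ steps have passed. So the mean payoff is at least $-1/x$ throughout
the round. Since $x\to\infty$ along the rounds, Lemma~\ref{lem:guess}(1) shows
that picking $j=i$ satisfies $\MP$ almost surely.

If $h>i$, then the total reward reaches $-x^hT$ within
$T+x^{i+1}T+x^hT\le3x^hT$ steps, so the mean payoff drops to $-1/3$ or below.
By Lemma~\ref{lem:guess}(2), under an FR strategy this almost surely happens
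infinitely often.
\end{proof}

For point and total payoff, the corresponding lower bound needs infinite
branching. We include the short argument for the known example.

\begin{theorem}[\cite{KMSW17,MM21}]\label{thm:inf}
There is an infinitely branching MDP, with rewards in $\{-1,0,1\}$ and the
reward counter implicit in the state, in which some deterministic strategy
satisfies both $\PP$ and $\TP$ almost surely, while every FR strategy satisfies
each of them with probability~$0$.
\end{theorem}

\begin{proof}
The initial state $s_0$ is controlled and has the random successors
$u_1,u_2,\dots$. From $u_n$ the run moves to a state $t$ with probability
$2^{-n}$, and to $s_0$ otherwise. From $t$ it moves to $s_0$. Entering $t$ has
reward $-1$, leaving $t$ has reward $1$, and all other rewards are $0$. The
total reward is $-1$ at $t$ and $0$ elsewhere, and each of $\PP$ and $\TP$
holds exactly if $t$ is visited finitely often.

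Picking $u_n$ at the $n$-th visit to $s_0$ wins almost surely, by (F1). An FR
strategy goes from $s_0$ to $t$ in two steps with a positive probability that
depends only on its current mode. The least of these finitely many
probabilities is positive, and every run visits $s_0$ infinitely often. By
(F2), $t$ is almost surely visited infinitely often.
\end{proof}

Theorems~\ref{thm:step}, \ref{thm:reward} and~\ref{thm:inf} prove part~2 of
Theorem~\ref{thm:main}. In each example the value is $1$ and is attained, so
the same example rules out optimal strategies and $\eps$-optimal strategies for
every $\eps<1$.

\section{Upper bounds}

\subsection{Point payoff}

\begin{theorem}\label{thm:upper}
Consider a countable MDP with initial state $s_0$ and the objective $\PP$.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is an $\eps$-optimal deterministic Markov
strategy from $s_0$.
\item[(b)] If there is an optimal strategy from $s_0$, then there is an optimal
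deterministic Markov strategy from $s_0$.
\end{enumerate}
If every controlled state has finitely many successors, then both strategies
can be chosen MD.
\end{theorem}

\begin{proof}
Write $W$ for $\PP$ and $v(s)$ for the value of $s$. For $i\ge1$, let $B_i$ be
the set of transitions with reward below $-1/i$, and let $N_i(\rho)$ be the
number of steps that the run $\rho$ takes in $B_i$. Then
$B_1\subseteq B_2\subseteq\cdots$, and $\rho\in W$ exactly if all $N_i(\rho)$
are finite. In particular, membership in $W$ does not depend on finite
prefixes.

We prove the two parts together, with the following conventions.
\begin{itemize}
\item In case (a), $\Sigma(s)$ is the set of all strategies, and every move of
the controller is \emph{admissible}. The strategy $\sigma_0$ is $\eps$-optimal
from $s_0$.
\item In case (b), $\Sigma(s)$ is the possibly empty set of strategies that are
optimal from $s$, and a move $s\to t$ of the controller is \emph{admissible} if
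$v(t)=v(s)$. We fix $\sigma_0\in\Sigma(s_0)$ and put $\eps=1$.
\end{itemize}
Let $\sigma\in\Sigma(s)$, let $p$ be the distribution of the first step from
$s$ under $\sigma$, and let $\sigma_t$ be the continuation of $\sigma$ after
the step $s\to t$. Then
\begin{equation}\label{eq:closed}
p(t)>0\quad\Longrightarrow\quad
\sigma_t\in\Sigma(t),\ \text{ and $s\to t$ is admissible if $s$ is controlled.}
\end{equation}
This is trivial in case (a). In case (b) we have
\begin{equation}\label{eq:value}
v(s)=\sum_t p(t)\,\Prob_{t,\sigma_t}(W)\ \le\ \sum_t p(t)\,v(t)\ \le\ v(s),
\end{equation}
where the last inequality holds because the first step can be followed by
nearly optimal strategies. So equality holds throughout, and $\sigma_t$ is
optimal whenever $p(t)>0$. If $s$ is controlled, then $v(t)\le v(s)$ for all
successors $t$, which forces $v(t)=v(s)$ whenever $p(t)>0$.

\head{The loss.}
Since $N_i$ is finite on $W$, dominated convergence gives numbers
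$q_i\in(0,1)$ with
$\E_{s_0,\sigma_0}\bigl(\one_W\,(1-q_i^{N_i})\bigr)\le\eps2^{-i}$. Define
$L(\rho)\in[0,\infty]$ by
\[
L(\rho)=
\begin{cases}
\sum_{i\ge1}\bigl(1-q_i^{N_i(\rho)}\bigr) & \text{if }\rho\in W,\\
1 & \text{otherwise.}
\end{cases}
\]
Then
\begin{equation}\label{eq:start}
\E_{s_0,\sigma_0}(L)\ \le\ 1-\Prob_{s_0,\sigma_0}(W)+\eps .
\end{equation}
For a transition $s\to t$ and a run $\rho$ from $t$, clearly
$L(s\rho)\ge L(\rho)$. If the transition lies in $B_j$, then more is true: for
every $m\ge1$, with $\kappa=\kappa_{j,m}=\min_{j\le i<j+m}(1-q_i)\in(0,1)$,
\begin{equation}\label{eq:loss}
L(s\rho)\ \ge\ (1-\kappa)\,L(\rho)+\kappa\,\bigl(1+(m-1)\one_W(\rho)\bigr).
\end{equation}
Indeed, both sides equal $1$ if $\rho\notin W$, and both are infinite if
$L(\rho)=\infty$. Otherwise the extra step raises $N_i$ by one for all
$i\ge j$, and so
\[
L(s\rho)-L(\rho)\ \ge\ \sum_{i=j}^{j+m-1}(1-q_i)\,q_i^{N_i(\rho)}
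\ \ge\ \kappa\sum_{i=j}^{j+m-1}q_i^{N_i(\rho)}
\ \ge\ \kappa\,\bigl(m-L(\rho)\bigr).
\]

\head{The potential.}
For states $t$ and transitions $s\to t$, let
\[
\Phi(t)=\inf_{\sigma\in\Sigma(t)}\E_{t,\sigma}\bigl(L(\rho)\bigr),\qquad
\Psi(s,t)=\inf_{\sigma\in\Sigma(t)}\E_{t,\sigma}\bigl(L(s\rho)\bigr),
\]
where $\inf\emptyset=\infty$. Then $\Psi(s,t)\ge\Phi(t)$. Suppose that $s\to t$
lies in $B_j$ and that $\Phi(t)<\infty$. Taking expectations and then infima in
\eqref{eq:loss} gives
\begin{equation}\label{eq:drift}
\Psi(s,t)-\Phi(t)\ \ge\ \kappa_{j,m}\,\bigl(1+(m-1)\,v(t)-\Phi(t)\bigr).
\end{equation}
This holds for $m=1$ in case (a). It holds for all $m\ge1$ in case (b), where
every $\sigma\in\Sigma(t)$ has $\Prob_{t,\sigma}(W)=v(t)$.

By \eqref{eq:closed}, every $\sigma\in\Sigma(s)$ with first-step distribution
$p$ satisfies $\E_{s,\sigma}(L)\ge\sum_t p(t)\Psi(s,t)$. Therefore
\begin{equation}\label{eq:bellman}
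\Phi(s)\ \ge\
\begin{cases}
\sum_t P(s)(t)\,\Psi(s,t) & \text{if $s$ is random,}\\[2pt]
\inf\{\Psi(s,t)\mid s\to t\text{ admissible}\} & \text{if $s$ is controlled.}
\end{cases}
\end{equation}

\head{The strategy.}
At time $n\ge0$, in a controlled state $s$ with $\Phi(s)<\infty$, the strategy
$\tau$ makes an admissible move $s\to t$ with
$\Psi(s,t)\le\Phi(s)+\eps2^{-n-1}$. Such a move exists by \eqref{eq:bellman}.
If $s$ has finitely many successors, then the infimum in \eqref{eq:bellman} is
attained, and $\tau$ uses the same minimizer at all times. If $\Phi(s)=\infty$,
then $\tau$ makes some fixed move. So $\tau$ is deterministic and Markov, and
it is MD if all controlled states have finitely many successors.

Let $s_0s_1\cdots$ be the random run under $\tau$. By \eqref{eq:bellman} and
the choice of $\tau$,
\[
\E\bigl(\Psi(s_n,s_{n+1})\mid s_0,\dots,s_n\bigr)\ \le\ \Phi(s_n)+\eps2^{-n-1}.
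\]
Since $\Phi(s_0)<\infty$ by \eqref{eq:start}, induction shows that almost
surely all $\Psi(s_n,s_{n+1})$ and $\Phi(s_n)$ are finite. Put
$d_n=\Psi(s_n,s_{n+1})-\Phi(s_{n+1})\ge0$. The last display says that
\[
Y_n=\Phi(s_n)+\sum_{l<n}d_l+\eps2^{-n}
\]
is a non-negative supermartingale. By (F3) it converges almost surely to a
finite limit. Hence $\sum_n d_n<\infty$, and $\Phi(s_n)$ converges to a finite
limit $\Phi_\infty$ with $\E(\Phi_\infty)\le Y_0=\Phi(s_0)+\eps$.

In particular $d_n\to0$. If the bracket in \eqref{eq:drift}, evaluated at
$t=s_{n+1}$, has a positive limit for some permitted $m$, then for each $j$
only finitely many steps can lie in $B_j$. Thus, up to a null set,
\begin{equation}\label{eq:win}
\lim_n\bigl(1+(m-1)\,v(s_n)-\Phi(s_n)\bigr)>0\text{ for some permitted $m$}
\quad\Longrightarrow\quad s_0s_1\cdots\in W .
\end{equation}

\head{Case (a).}
By \eqref{eq:win} with $m=1$, almost every run with $\Phi_\infty<1$ lies in
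$W$. With \eqref{eq:start} we get
\[
1-\Prob_{s_0,\tau}(W)\ \le\ \Prob(\Phi_\infty\ge1)\ \le\ \E(\Phi_\infty)
\ \le\ \Phi(s_0)+\eps\ \le\ 1-v(s_0)+3\eps .
\]
So $\tau$ is $3\eps$-optimal. As $\eps>0$ was arbitrary, this proves (a).

\head{Case (b).}
The sequence $v(s_n)$ is a bounded martingale. At controlled states this holds
because $\tau$ makes admissible moves. At random states it follows from
\eqref{eq:value}, which applies because $\Phi(s_n)<\infty$ implies
$\Sigma(s_n)\ne\emptyset$. By (F3), $v(s_n)$ converges almost surely to some
$v_\infty\in[0,1]$ with $\E(v_\infty)=v(s_0)$. On a run with $v_\infty>0$, the
limit in \eqref{eq:win} is positive for large $m$, since $\Phi_\infty$ is
finite. Hence
\[
\Prob_{s_0,\tau}(W)\ \ge\ \Prob(v_\infty>0)\ \ge\ \E(v_\infty)\ =\ v(s_0),
\]
and $\tau$ is optimal.
\end{proof}

\subsection{Total payoff and mean payoff}

As in \cite{MM21}, the other two objectives become point payoff objectives once
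the counters are stored in the state.

\begin{corollary}\label{cor:upper}
In a countable MDP $\M$ with initial state $s_0$, $\eps$-optimal strategies for
$\TP$ and for $\MP$, and optimal ones where they exist, can be chosen
deterministic and using only a step counter and a reward counter. If every
controlled state has finitely many successors, then the reward counter alone
suffices for $\TP$.
\end{corollary}

\begin{proof}
Let $a$ range over the countable set of finite sums of rewards of $\M$. We
define two MDPs, with states $(s,a)$ and $(s,n,a)$ respectively, where
$n\in\mathbb{N}$. Each transition $s\to t$ of $\M$ gives, with $a'=a+r(s,t)$,
\begin{align*}
(s,a)&\to(t,a') &&\text{with reward $a'$ in the first MDP,}\\
(s,n,a)&\to(t,n+1,a') &&\text{with reward $a'/(n+1)$ in the second.}
\end{align*}
Types of states, probabilities and numbers of successors are inherited from
$\M$. Runs and strategies from $(s_0,0)$, resp.\ $(s_0,0,0)$, correspond one to
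one to those of $\M$ from $s_0$, with the same probabilities. Under this
correspondence, $\PP$ in the first MDP is $\TP$ in $\M$, and $\PP$ in the
second is $\MP$ in $\M$.

Now apply Theorem~\ref{thm:upper}. A Markov strategy in either MDP is a
strategy in $\M$ that uses only the two counters. An MD strategy in the first
MDP uses only the reward counter.
\end{proof}

Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper} prove part~1 of
Theorem~\ref{thm:main}, which completes its proof.

\section{Conclusion and Outlook}

The classification of Mayr and Munday follows from one guessing game, one known
example with infinite branching, and one potential. In the upper bound, finite
branching is used only to attain the infimum in \eqref{eq:bellman}, and so it
is needed only at controlled states.

The proof of Theorem~\ref{thm:upper} uses nothing about the sets $B_i$ except
that they increase, and this can always be arranged by taking finite unions. It
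therefore applies to every countable conjunction of co-B\"uchi objectives. For
transience in infinitely branching MDPs, however, it gives only Markov
strategies, whereas MD strategies are known to suffice \cite{KMST21}. It would
be interesting to know whether a suitable loss function gives a similarly short
proof of that result.

\end{document}
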